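# Flat According to KFAC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft rank of the Fisher matrix has been proposed as the measure of flatness that governs generalization under weight decay. To save computation, it is evaluated on the KFAC approximation. Shoham, Mor-Yosef and Avron proved that the first step of KFAC, which discards the off-diagonal blocks, cannot decrease the soft rank. We determine how much of this guarantee survives the second step, the Kronecker factorization. Let $T$ be the trace of a Fisher block divided by the weight decay. With trace-matched factors, a soft rank $r$ is reported as at least $r^2/(2T)$, and this curve is sharp at every value of $r/T$. The largest possible underestimation factor is $(1+o(1))(4T)^{1/3}/9$. No other use of the factors removes the problem: they determine the soft rank only up to a factor $(1/2+o(1))T^{1/2}$. No other choice of factors removes it either: for square layers, the best Kronecker product has worst-case distortion $\Theta(T^{1/4})$ across weight decays. All these lower bounds hold in exactly calibrated models.

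## 1 Introduction

Flat minima are widely believed to generalize well, and much of the debate concerns how flatness should be measured. Shoham, Mor-Yosef and Avron (2025) argue for the *soft rank* of the Fisher information matrix,
$$\operatorname{rank}_\lambda(F)=\operatorname{Tr}\big(F(F+\lambda I)^{-1}\big),$$
where $\lambda$ is the weight decay. Under calibration and certain noncorrelation conditions, they show that it governs the asymptotic generalization gap.

The matrix $F$ is usually too large to form, so they replace it with its KFAC approximation (Martens and Grosse, 2015). KFAC keeps one diagonal block per layer and then replaces each block by a Kronecker product. Their Proposition 6.1 shows that the first step errs on the safe side, and in their experiments the full approximation also overestimates the gap. They give no guarantee for the second step.

If KFAC reports a flat minimum, is the minimum flat? We show that *the guarantee survives only after taking a square root*, and that no Kronecker product restores it without a polynomial loss. Write $T=\operatorname{Tr}(F)/\lambda$. The weight decay in their experiments is $\lambda=c/n$, so $T$ is of the order of the sample size $n$ when $c$ and the trace are fixed. For KFAC with trace-matched factors (Section 2.2), our results are as follows.

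- **A square-root law.** We have $\operatorname{rank}_\lambda(F)^2\le 2T\operatorname{rank}_\lambda(F_{\rm KFAC})$, and the constant 2 is optimal. The law extends to standard KFAC, to whole networks and to the Bayesian log-determinant (Section 3).
- **The worst underestimate.** The ratio of the true to the reported soft rank can reach $(1+o(1))(4T)^{1/3}/9$, and no more. At $\lambda=1/n$, a calibrated model can have expected gap $\Omega(n^{-1/3})$ while KFAC predicts $O(n^{-2/3})$ (Section 4).
- **Other uses of the factors.** For every pair of factors, we find the smallest and largest compatible soft ranks up to a factor 2. When the factors have power-law spectra, KFAC lies within a logarithm of the *smallest* (Section 5).
- **Other factors.** A Kronecker product chosen with full knowledge of $F$ must still incur distortion of order $T^{1/4}$ across weight decays. This order is attained for square layers (Section 6).

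### 1.1 Additional Related Work

The closest results are the block-diagonal and batching bounds of Shoham et al. (2025), and those of Immer et al. (2023) for the log-determinant. These bounds do not cover the Kronecker step.

That step has mostly been assessed through matrix norms or experiments. George et al. (2018) correct the eigenvalues in the Kronecker eigenbasis (EKFAC), and Gao et al. (2021) introduce trace-matched factors. Hong et al. (2025) study the effect of each approximation step on influence functions. A recent preprint (arXiv:2612.20195) decomposes the errors of KFAC and its variants algebraically. We know of no earlier sharp comparison of soft ranks or regularized log-determinants.

In information-theoretic terms, we compare a bipartite state with the product of its marginals. For von Neumann entropy, this comparison is subadditivity. Rényi entropies are not subadditive in general, and the device of a heavy atom next to a uniform block, used in Sections 4 and 6, is familiar from that setting (Linden et al., 2013). The upper bound on $r_+$ in Section 5 is the argument behind subadditivity of smooth max-entropy (Renner and Wolf, 2005). The lower bound on $r_-$ comes from Nielsen and Kempe (2001).

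## 2 Preliminaries

### 2.1 Concave Trace Functions

Call $h:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and nondecreasing, $h(0)=0$, $0<h'(0)<\infty$, and $h(x)/x\to0$ as $x\to\infty$. For $X\succeq0$, let $h(X)$ be the sum of $h$ over the eigenvalues of $X$. The functions $x/(x+\lambda)$ and $\log(1+x/\lambda)$ give the soft rank and the log-determinant. Both have $h'(0)=1/\lambda$.

Every admissible $h$ can be written as
$$h(x)=h'(0)\int\min(x,\mu)\,\nu(d\mu),\tag{1}$$
where $\nu$ is the probability measure on $(0,\infty)$ with $\nu((t,\infty))=h'_+(t)/h'(0)$.

We use the following standard facts.

- For scalars, $h(\sum x_i)\le\sum h(x_i)$ (*subadditivity*), and $h(cx)\le c\,h(x)$ for $c\ge1$.
- For matrices, $h$ is monotone in the semidefinite order, $h(X)\le\sum_i h(X_{ii})$ in every orthonormal basis, and $h(X+Y)\le h(X)+h(Y)$. For the last two, see Theorems 6.4 and 6.5 of Shoham et al. (2025).
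- $\operatorname{rank}_\lambda(X)\le\min(\operatorname{rank}X,\operatorname{Tr}X/\lambda)$.

Throughout, $\psi(x)=x/(1+x)$.

**Lemma 2.1.** *Suppose $x_i\ge0$, $\sum_i\psi(x_i)\le s$ and $u>0$. Then*
$$\#\{i:x_i\ge u\}\le(1+1/u)s,\qquad \sum_{x_i<u}x_i\le(1+u)s.$$

*Proof.* We have $\psi(x)\ge u/(1+u)$ for $x\ge u$, and $\psi(x)\ge x/(1+u)$ for $x<u$. ∎

### 2.2 Kronecker Approximations

Consider a layer with weights $W\in\mathbb R^{k\times m}$ and input $a\in\mathbb R^m$. Let $S\succeq0$ be the per-example Fisher matrix of the pre-activation $Wa$. The *Fisher block* of the layer and its standard KFAC approximation are
$$F=\mathbb E[aa^\top\otimes S],\qquad F_{\rm KFAC}=\mathbb E[aa^\top]\otimes\mathbb E[S].$$

For any nonzero $F\succeq0$ on $\mathbb R^m\otimes\mathbb R^k$, let $A\in\mathbb R^{m\times m}$ and $G\in\mathbb R^{k\times k}$ be its partial traces, and set
$$F^\otimes=\frac{A\otimes G}{\operatorname{Tr}F}.$$
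For a Fisher block, $A=\mathbb E[\operatorname{Tr}(S)\,aa^\top]$ and $G=\mathbb E[\|a\|^2S]$. Thus $F^\otimes$ is the trace-matched KFAC of Gao et al. (2021).

Call a layer *normalized* if $\|a\|$ and $\operatorname{Tr}S$ are constant. In that case $F_{\rm KFAC}=F^\otimes$. Our extremal examples are normalized, so they apply to both versions. More generally, if $\|a\|^2\le B_1$ and $\operatorname{Tr}S\le B_2$, then $B=B_1B_2$ satisfies
$$\operatorname{Tr}F\le B,\qquad F_{\rm KFAC}\succeq (A\otimes G)/B.\tag{2}$$

### 2.3 Tables and Calibrated Models

Let $a_1\ge a_2\ge\cdots$ and $g_1\ge g_2\ge\cdots$ be the eigenvalues of $A$ and $G$, with orthonormal eigenvectors $u_i$ and $v_j$. A *table* is a nonnegative array $(p_{ij})$.

**Proposition 2.2.** *The table $p_{ij}=(u_i\otimes v_j)^\top F(u_i\otimes v_j)$ has row sums $a_i$ and column sums $g_j$. For every admissible $h$, we have $h(F)\le\sum_{i,j}h(p_{ij})$.*

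*Proof.* The sums follow from the definition of the partial trace. The inequality is the diagonal bound of Section 2.1. ∎

These entries are the EKFAC eigenvalues, so EKFAC never underestimates the soft rank.

Conversely, every table comes from a calibrated model. As in Shoham et al. (2025), the loss is the negative log-likelihood plus $\frac\lambda2\|W\|_F^2$. The gap is the population loss minus the training loss, evaluated at the empirical minimizer.

**Proposition 2.3.** *Let $p$ be a table of total mass 1, and let $(u_i)$ and $(v_j)$ be orthonormal bases. Draw $x=(i,j)$ with probability $p_{ij}$, and draw an independent label $y\sim N(0,1)$. Fit $\mathcal N_W(x)=v_j^\top Wu_i$ with the loss $\frac12(y-\mathcal N_W(x))^2$ and weight decay $\lambda$.*

1. *The layer is normalized. The eigenvalues of $F$ are the $p_{ij}$, and those of $F_{\rm KFAC}$ are the products of a row sum and a column sum.*
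2. *At the population minimizer, the model is calibrated and satisfies the noncorrelation conditions of Shoham et al. (2025).*
3. *We have $n\,\mathbb E[\mathrm{Gap}]\to\operatorname{rank}_\lambda(F)$ as $n\to\infty$. Moreover, $n\,\mathbb E[\mathrm{Gap}]\ge\frac14\operatorname{rank}_\lambda(F)$ for all $n\ge1/\lambda$.*

*Proof.* Here $a=u_i$ and $S=v_jv_j^\top$, which gives the first claim.

The population minimizer is $W=0$, where the model equals the true law. The error is independent of $x$, the predictive variance is constant, and $\mathcal N_W$ is linear in $W$. This gives the second claim.

Put $c=n\lambda$. If a cell is observed $N$ times with label sum $Y$, its fitted coefficient is $Y/(N+c)$. Since $\mathbb E[Y^2\mid N]=N$, a cell of probability $p$ contributes
$$\mathbb E\left[\frac{N}{N+c}+\frac{(np-N)N}{2(N+c)^2}\right]$$
to $n\,\mathbb E[\mathrm{Gap}]$. This tends to $p/(p+\lambda)$, and it is always at least $\frac12\mathbb E[N/(N+c)]$. For $N'\sim\mathrm{Bin}(n-1,p)$ and $c\ge1$, Jensen's inequality gives
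$$\mathbb E\frac N{N+c}=\mathbb E\frac{np}{N'+1+c}\ge\frac{np}{np+2c}\ge\frac{p}{2(p+\lambda)}.\qquad∎$$

Tables of any other total mass are obtained by rescaling the input.

## 3 What Survives the Kronecker Step? A Square-Root Law

**Theorem 3.1.** *Let $F\succeq0$ have partial traces $A$ and $G$. Suppose $\operatorname{Tr}F\le B$ and $K\succeq(A\otimes G)/B$. Then every admissible $h$ satisfies*
$$h(F)^2\le 2h'(0)\,B\,h(K).$$

The theorem applies to $K=F^\otimes$ with $B=\operatorname{Tr}F$. By (2), it also applies to standard KFAC with $B=B_1B_2$.

*Proof.* Divide $F$ and $K$ by $B$, and replace $h(x)$ by $h(Bx)/(Bh'(0))$. This reduces the claim to $B=h'(0)=1$. By monotonicity, we may take $K=A\otimes G$.

First let $h(x)=\min(x,\mu)$. Let $p$ be the table of Proposition 2.2, and define
$$U=\{(i,j):a_ig_j\le\mu\},\qquad z=\mu|U^c|,\qquad y=\sum_Ua_ig_j,\qquad w=\sum_Up_{ij}.$$
Then $h(K)=z+y$. The value $f=h(F)$ satisfies $f\le z+w$ and $f\le1$.

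If $(i,j)$ and $(i',j')$ lie in $U$, then $(a_ig_{j'})(a_{i'}g_j)\le\mu^2$. Hence at least one of $(i,j')$ and $(i',j)$ lies in $U$, and
$$w^2\le\sum_{i,j,i',j'}p_{ij}p_{i'j'}\big(\mathbf 1_U(i,j')+\mathbf 1_U(i',j)\big)=2y.$$
If $z\ge f$, then $h(K)\ge f\ge f^2/2$. Otherwise,
$$h(K)\ge z+\tfrac12(f-z)^2\ge\tfrac12f^2+z(1-f)\ge\tfrac12f^2.$$

For general $h$, integrate this inequality against the measure $\nu$ of (1) and apply Jensen's inequality. ∎

For a whole network, let $B$ be the sum of the constants of the layers. The block-diagonal bound of Shoham et al. (2025), Theorem 3.1 and the Cauchy–Schwarz inequality give
$$\operatorname{rank}_\lambda(F)^2\le\frac{2B}{\lambda}\operatorname{rank}_\lambda(F_{\rm KFAC}).$$
So if $\lambda=c/n$ and KFAC predicts a gap of $\varepsilon$, the exact soft rank predicts a gap of at most $\sqrt{2B\varepsilon/c}$.

The next result shows that no point of this curve can be improved.

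**Theorem 3.2.** *Let $h$ be admissible, $\varphi\in(0,1]$ and $\varepsilon>0$. Write $h_\lambda(x)=\lambda h(x/\lambda)/h'(0)$. There are $\lambda>0$ and a normalized layer with $\operatorname{Tr}F=1$ such that*
$$|h_\lambda(F)-\varphi|<\varepsilon,\qquad |h_\lambda(F_{\rm KFAC})-\varphi^2/2|<\varepsilon.$$

For $h=\psi$, we have $h_\lambda(F)=\lambda\operatorname{rank}_\lambda(F)$.

*Proof.* Fix an integer $\ell$, let $N\to\infty$, and put $\lambda=N^{-2\ell-1}$. Build a table from $\ell$ rectangles with disjoint rows and disjoint columns. Rectangle $t\in\{1,\dots,\ell\}$ has $N^{2t}$ rows and $N^{2(\ell+1-t)}$ columns, and it carries mass $\varphi/\ell$ uniformly. If $\varphi<1$, add one cell of mass $1-\varphi$ in a new row and a new column. Apply Proposition 2.3.

The ratio $h_\lambda(x)/x$ tends to 1 when $x/\lambda\to0$, and to 0 when $x/\lambda\to\infty$. Every cell of a rectangle has mass $(\varphi/\ell)\lambda/N$. Hence $h_\lambda(F)\to\varphi$.

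A row of rectangle $t$ and a column of rectangle $t'$ give the KFAC eigenvalue
$$(\varphi/\ell)^2\,\lambda\,N^{2(t'-t)-1}.$$
Its ratio to $\lambda$ tends to 0 if $t'\le t$, and to infinity otherwise. For each pair $(t,t')$, these eigenvalues sum to $(\varphi/\ell)^2$. The eigenvalues involving the extra row or column are at least a constant times $\lambda N$. Therefore
$$h_\lambda(F_{\rm KFAC})\to\frac{\ell(\ell+1)}2\cdot\frac{\varphi^2}{\ell^2}.$$
Choose $\ell$ large, and then $N$ large. ∎

## 4 How Optimistic Can KFAC Be?

### 4.1 The Exact Worst Case

**Theorem 4.1.** *As $T\to\infty$,*
$$\sup_{\operatorname{Tr}F=T\lambda}\ \frac{\operatorname{rank}_\lambda(F)}{\operatorname{rank}_\lambda(F^\otimes)}=(1+o(1))\frac{(4T)^{1/3}}9.$$
*The supremum is over all dimensions and all $F\succeq0$. The same formula holds when it is restricted to normalized layers.*

*Proof.* Scale so that $\lambda=1$. Write $r=\psi(F)$ and $s=\psi(F^\otimes)=\sum_{i,j}\psi(a_ig_j/T)$.

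*Lower bound.* Let $m=\lfloor(4T)^{1/3}\rfloor$. Take an $m\times m$ block of cells equal to $1/2$. Add one cell of mass $T-m^2/2$ in a new row and a new column. Then $r\ge m^2/3$.

Of the eigenvalues of $F^\otimes$, exactly $2m+1$ involve the new row or column. The others sum to $m^4/(4T)\le m$. Thus $s\le3m+1$, and $r/s\ge(1-o(1))m/9$.

*Upper bound.* If $s\ge100T^{1/3}$, Theorem 3.1 gives
$$r/s\le\sqrt{2T/s}\le\sqrt{0.02}\,T^{1/3}<(4T)^{1/3}/9.$$
So assume $s\le100T^{1/3}$, and put $M=T^{1/12}$. All error terms below are uniform in $F$.

Since $\sum_i a_i=\sum_jg_j=T$, subadditivity gives $\sum_i\psi(a_i)\le s$ and $\sum_j\psi(g_j)\le s$. Let $I_0=\{i:a_i\ge M^2\}$. For large $T$, Lemma 2.1 gives
$$|I_0|\le2s,\qquad\sum_{i\notin I_0}a_i\le(1+M^2)s\le T/2.\tag{3}$$
Let $I_1$ consist of the $\lceil T^{1/4}\rceil$ heaviest rows of $I_0$, or all of $I_0$ if it has fewer rows. Then
$$\sum_{i\in I_1}a_i\ge\min\Big(1,\frac{T^{1/4}}{2s}\Big)\frac T2\ge\frac T{400M}.\tag{4}$$
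Set $I=I_0\setminus I_1$. Define the column sets $J_0,J_1,J$ in the same way, so that they satisfy the same bounds.

Let $p$ be the table of Proposition 2.2. On $I\times J$, put $p'_{ij}=\min(p_{ij},M)$, and let $Q=\sum p'_{ij}$.

We first bound $r$ from above. By (3), the cells outside $I_0\times J_0$ have total mass at most $2(1+M^2)s$. At most $4\lceil T^{1/4}\rceil s$ further cells lie outside $I\times J$. On $I\times J$, we have $\psi(p_{ij})\le(1+1/M)\psi(p'_{ij})$. Also $\psi(x)\le\frac{4^{1/3}}3x^{2/3}$, since $x^{1/3}/(1+x)$ is largest at $x=1/2$. Hölder's inequality now gives
$$r\le O(T^{1/4})\,s+(1+o(1))\frac{4^{1/3}}3\big(|I||J|Q^2\big)^{1/3}.\tag{5}$$

Next we bound $s$ from below, using the disjoint sets $I\times J_1$, $I_1\times J$ and $I\times J$. For $i\in I$, subadditivity and the column version of (4) give
$$\sum_{j\in J_1}\psi(a_ig_j/T)\ge\psi(M/400)=1-o(1).$$
Likewise, each $j\in J$ contributes at least $1-o(1)$ on $I_1\times J$.

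Let $a'_i\le a_i$ and $g'_j\le g_j$ be the row and column sums of $p'$. They are at most $2Ms$, so $a'_ig'_j/T=O(T^{-1/6})$. Hence
$$\sum_{I\times J}\psi(a_ig_j/T)\ge\sum_{I\times J}\psi(a'_ig'_j/T)\ge(1-o(1))\,Q^2/T.$$
Adding the three parts and applying the AM–GM inequality, we get
$$s\ge(1-o(1))\big(|I|+|J|+Q^2/T\big)\ge(3-o(1))\big(|I||J|Q^2/T\big)^{1/3}.$$
Substituting this into (5) completes the proof. ∎

Scale the extremal table to mass 1 and take $\lambda=1/n$, so that $T=n$. By Proposition 2.3, the actual expected gap at sample size $n$ is $\Omega(n^{-1/3})$. KFAC predicts $O(n^{-2/3})$.

**Remark 4.2.** The upper bound needs trace matching. Let $m=k=1$, and let $a=S=1$ with probability $\lambda$ and $a=S=0$ otherwise. Then $F=\lambda$ and $F_{\rm KFAC}=\lambda^2$. The ratio is unbounded as $\lambda\to0$, although $T=1$.

### 4.2 Softmax Regression

The same quadratic loss occurs in a plain softmax layer with one-hot inputs.

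**Proposition 4.3.** *Consider softmax regression with $m$ classes, inputs $e_0,\dots,e_m$ and $\lambda=m^{-3}$. Each $e_i$ with $i\ge1$ has probability $m^{-2}$ and a uniformly random label. The input $e_0$ has the remaining probability, and its label is uniform on the first two classes. For large $m$, at the population minimizer,*
$$\lim_{n\to\infty}n\,\mathbb E[\mathrm{Gap}]\ge\frac{m(m-1)}2,\qquad \operatorname{rank}_\lambda(F_{\rm KFAC})\le4m,\qquad\operatorname{rank}_\lambda(F^\otimes)\le9m.$$
*The correction factor $\operatorname{Tr}C/\operatorname{Tr}F$ of Shoham et al. (2025), where $C$ is the second moment of the unregularized gradient, tends to 1 as $m\to\infty$.*

*Proof.* The objective is strictly convex and splits over the columns of $W$. At the minimizer, columns $1,\dots,m$ are zero.

By symmetry, the prediction $\pi_0$ at $e_0$ gives probability $(1-\varepsilon)/2$ to each of the first two classes, for some $\varepsilon$. Its expected log-loss is $\log2-\log(1-\varepsilon)$. Compare its column with the one that equals $4\log m$ on these two classes and zero elsewhere. This gives $\varepsilon=O(m^{-3}\log^2m)$.

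The model is linear, so the unregularized Hessian equals $F$, which is block diagonal over the inputs. By the formula of Shibata (1989), the limit is $\operatorname{Tr}(C_\lambda(F+\lambda I)^{-1})$, where $C_\lambda$ is the covariance of the regularized gradient.

For $i\ge1$, the diagonal blocks of $C_\lambda$ and $F$ both equal $m^{-3}(I-\mathbf 1\mathbf 1^\top/m)$. Each of these $m$ blocks contributes $(m-1)/2$. Block 0 contributes a nonnegative amount.

Write $\mathbb E[aa^\top]=A_1+A_2$, where $A_1$ has rank one and $A_2$ has rank $m$ and trace $1/m$. The matrix $\operatorname{diag}(\pi_0)-\pi_0\pi_0^\top$ has an eigenvalue $(1-\varepsilon)/2$, and its other eigenvalues sum to at most $2\varepsilon$. So $\mathbb E[S]=G_1+G_2$ with positive semidefinite terms, where $G_1$ has rank one and $\operatorname{Tr}G_2\le2/m$. Therefore
$$\operatorname{rank}_\lambda(F_{\rm KFAC})\le\operatorname{rank}(A_1\otimes\mathbb E[S])+\operatorname{rank}(A_2\otimes G_1)+\frac{\operatorname{Tr}(A_2\otimes G_2)}\lambda\le4m.$$

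Finally, let $\pi_x$ be the prediction at $x$ and $y$ the one-hot label. Both $\operatorname{Tr}C=\mathbb E\|\pi_x-y\|^2$ and $\operatorname{Tr}F=\mathbb E[1-\|\pi_x\|^2]$ tend to $1/2$. By (2) with $B=1$, we have $F^\otimes\preceq F_{\rm KFAC}/\operatorname{Tr}F$, which gives the bound $9m$. ∎

## 5 Can the Factors Be Used Better?

One could keep the inexpensive statistics $A$ and $G$ and combine them by a different formula. Fix $A,G\succeq0$ with the same positive trace. Let $r_-$ and $r_+$ be the infimum and supremum of $\operatorname{rank}_\lambda(F)$ over all Fisher blocks $F=\mathbb E[aa^\top\otimes S]$ with these partial traces. Define
$$\Phi=\min_{0\le i\le m,\ 0\le j\le k}\Big\{ij+\frac1\lambda\sum_{t>i}a_t+\frac1\lambda\sum_{t>j}g_t\Big\}.$$

**Theorem 5.1.** *With $r_A=\operatorname{rank}_\lambda(A)$ and $r_G=\operatorname{rank}_\lambda(G)$,*
$$\max(r_A,r_G)\le r_-\le r_A+r_G,\qquad \Phi/2\le r_+\le\Phi.$$
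*Over all pairs of trace $T\lambda$, the supremum of $r_+/r_-$ is $(1/2+o(1))\sqrt T$. It is asymptotically attained by two normalized layers with identical KFAC factors.*

*Proof.* Scale so that $\lambda=1$.

*Bounds on $r_-$.* Nielsen and Kempe (2001) prove that the spectrum of a mixture of Kronecker products of positive semidefinite matrices is majorized by the spectrum of either partial trace, padded with zeros. Since $\psi$ is concave and $\psi(0)=0$, this gives $r_-\ge\max(r_A,r_G)$.

For the other direction, take an extreme point $p$ of the polytope of tables with margins $(a_i)$ and $(g_j)$. Its support is a forest in the bipartite graph of rows and columns, because a cycle would allow an alternating perturbation. Root each tree and assign each edge to its child endpoint. This assignment is injective, and each entry is at most the margin of its endpoint. Thus $\sum\psi(p_{ij})\le r_A+r_G$. Proposition 2.3 realizes this table.

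*Bounds on $r_+$.* In Proposition 2.2, bound $\psi$ by 1 on the leading $i\times j$ rectangle and by its argument elsewhere. This gives $r_+\le\Phi$.

Conversely, form a network with capacity $a_i$ from the source to row $i$, capacity 1 from each row to each column, and capacity $g_j$ from column $j$ to the sink. Its cuts have capacities
$$|I||J|+\sum_{i\notin I}a_i+\sum_{j\notin J}g_j,$$
and the smallest of these is $\Phi$. The max-flow min-cut theorem gives a table $p'$ of total mass $\Phi$, with entries at most 1 and margins at most $(a_i)$ and $(g_j)$. Complete it to a table $p\ge p'$ with the exact margins by adding any coupling of the residual margins. Then $\sum\psi(p_{ij})\ge\sum p'_{ij}/2=\Phi/2$.

*The ratio.* Let $u=T^{1/4}$, and let $I$ and $J$ be the rows and columns with margin at least $u$. Use Lemma 2.1 with $s=r_-$, the bound $\psi(x)\le\sqrt x/2$, and the Cauchy–Schwarz inequality. They give
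$$r_+\le\tfrac12\sqrt{|I||J|T}+2(1+u)r_-\le\Big(\tfrac12(1+1/u)\sqrt T+2(1+u)\Big)r_-.$$
For the matching example, let $m=\lfloor\sqrt T\rfloor$. Spread mass $T$ uniformly over either the diagonal of an $m\times m$ table or the whole table. The margins agree, and the soft ranks are $(1+o(1))m$ and $(1/2+o(1))m^2$. ∎

The quantity $\Phi$ is computed from the eigenvalues of the factors in $O(mk)$ operations, like the KFAC soft rank itself. It never underestimates. Every other function of $(A,G,\lambda)$ that never underestimates is at least $\Phi/2$ on every input.

**Corollary 5.2.** *Suppose the factors have trace 1, with $a_i\asymp i^{-\alpha}$ and $g_j\asymp j^{-\beta}$ for fixed $1<\alpha\le\beta$, and suppose $m,k\ge1/\lambda$. As $\lambda\to0$,*
$$r_-\asymp\lambda^{-1/\alpha},\qquad r_+\asymp\lambda^{-\frac{\alpha+\beta-2}{\alpha\beta-1}},\qquad
\operatorname{rank}_\lambda(F^\otimes)\asymp\begin{cases}\lambda^{-1/\alpha},&\alpha<\beta,\\ \lambda^{-1/\alpha}\log(1/\lambda),&\alpha=\beta.\end{cases}$$

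*Proof.* For $\mu\ge\lambda$, we have $\operatorname{rank}_\mu(A)\asymp\min(\mu^{-1/\alpha},\mu^{-1})$, and likewise for $G$. This gives $r_-$. It also gives
$$\operatorname{rank}_\lambda(F^\otimes)=\sum_j\operatorname{rank}_{\lambda/g_j}(A)\asymp\lambda^{-1/\alpha}\sum_{j\le\lambda^{-1/\beta}}j^{-\beta/\alpha}+\lambda^{-1/\beta},$$
which is the third formula.

Put $\gamma=\frac1{\alpha-1}+\frac1{\beta-1}$ and $z=\lambda^{1/(1+\gamma)}$. Choosing $i\asymp z^{-1/(\alpha-1)}$ and $j\asymp z^{-1/(\beta-1)}$ shows that $\Phi=O(\lambda^{-\gamma/(1+\gamma)})=o(1/\lambda)$.

It follows that a minimizing pair has $1\le i\le m/2$ and $1\le j\le k/2$. Its two tails are then of order $i^{1-\alpha}$ and $j^{1-\beta}$, and both are at most $\lambda\Phi$. Hence $\Phi\ge ij\gtrsim(\lambda\Phi)^{-\gamma}$, which is the matching lower bound. Finally, $\gamma/(1+\gamma)=(\alpha+\beta-2)/(\alpha\beta-1)$. ∎

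The exponent of $r_+$ exceeds $1/\alpha$ by $(\alpha-1)^2/(\alpha(\alpha\beta-1))>0$. With power-law factors, the Kronecker step can therefore underestimate by a power of $1/\lambda$, while it overestimates by at most a logarithm.

## 6 Can the Factors Be Chosen Better?

We now allow any Kronecker product, computed from $F$ in any way. As in KFAC and its trace-matched version, the factors must not depend on the $\lambda$ at which the soft rank is evaluated. For $T\ge1$ and nonzero $F,K\succeq0$, define the *distortion*
$$\operatorname{dist}_T(F,K)=\frac{\max_\lambda\ \operatorname{rank}_\lambda(K)/\operatorname{rank}_\lambda(F)}{\min_\lambda\ \operatorname{rank}_\lambda(K)/\operatorname{rank}_\lambda(F)},\qquad \lambda\in[\operatorname{Tr}F/T,\ \operatorname{Tr}F].$$
If $K$ never underestimates on this range, then it overestimates somewhere by at least this factor.

The lower bound rests on an inequality that every Kronecker product satisfies.

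**Lemma 6.1.** *Let $K=X\otimes Y\ne0$, where $X,Y\succeq0$ are $w\times w$. If $\lambda_2^2=\lambda_1\lambda_3$ and $s_t=\operatorname{rank}_{\lambda_t}(K)$, then*
$$s_1\le4ws_2+4s_2^2/s_3.$$

*Proof.* Let $x_i$ and $y_j$ be the eigenvalues of $X$ and $Y$. By subadditivity, $\sum_i\psi(x_i\operatorname{Tr}Y/\lambda_2)\le s_2$. Lemma 2.1 with $u=1$ gives a set $I$ with
$$|I|\le2s_2,\qquad \sum_{i\notin I}x_i\le2\lambda_2s_2/\operatorname{Tr}Y.$$
Choose $J$ in the same way for $Y$.

At most $4ws_2$ eigenvalues $x_iy_j$ have $i\in I$ or $j\in J$. The others sum to at most $4\lambda_2^2s_2^2/\operatorname{Tr}K$. Since $\operatorname{Tr}K\ge\lambda_3s_3$, they contribute at most $4s_2^2/s_3$ to $s_1$. ∎

**Theorem 6.2.** *Let $T\ge16$.*

1. *There is a normalized square layer such that $\operatorname{dist}_T(F,X\otimes Y)>\lfloor T^{1/4}\rfloor/30$ for all nonzero $X,Y\succeq0$ of the layer's dimensions.*
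2. *For every nonzero $F\succeq0$ on $\mathbb R^w\otimes\mathbb R^w$, there is a $w\times w$ matrix $X\succeq0$ with $\operatorname{dist}_T(F,X\otimes X)\le72\,T^{1/4}$.*

*Proof.* *Part 1.* Let $m=\lfloor T^{1/4}\rfloor\ge2$. Take an $m\times m$ block of cells equal to $m^{-4}$. Add one cell of mass $1-m^{-2}$ in a new row and a new column. At $(\lambda_1,\lambda_2,\lambda_3)=(m^{-4},m^{-2},1)$, the soft ranks of $F$ satisfy
$$r_1\ge m^2/2,\qquad r_2\le2,\qquad r_3\ge1/2.$$

If the distortion is $D$, there is $\rho>0$ with $r_t\le\rho s_t\le Dr_t$ for $t=1,2,3$. The inequality of Lemma 6.1 is homogeneous in $(s_1,s_2,s_3)$, so
$$m^2/2\le8(m+1)D+32D^2\le12mD+32D^2.$$
This fails if $D\le m/30$.

*Part 2.* Scale so that $\operatorname{Tr}F=1$. Write $r=\operatorname{rank}_\lambda(F)$, where $\lambda\in[1/T,1]$.

Let $z$ be the sum of the eigenvalues below $1/T$. Replace these eigenvalues by $\lceil zT\rceil$ copies of $1/T$ and by zeros, keeping the dimension. Call the new spectrum $f_1\ge\cdots\ge f_{w^2}$, and its soft rank $r'$.

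The replaced eigenvalues contributed between $z/(2\lambda)$ and $z/\lambda$ to $r$. Their replacements contribute between $z/(2\lambda)$ and $z/\lambda+\psi(1/(T\lambda))$ to $r'$. By subadditivity, $\psi(1/(T\lambda))\le\psi(1/\lambda)\le r$. Hence $r/2\le r'\le3r$.

Let $X=\operatorname{diag}(x_i)$ with $x_i=\sqrt{f_{(i-1)^2+1}}$. Put $s=\operatorname{rank}_\lambda(X\otimes X)$ and $\eta_i=\psi(x_i^2/\lambda)$. Call $\{t:(i-1)^2<t\le i^2\}$ the $i$th shell. It has $2i-1$ elements.

There are $2i-1$ eigenvalues of $X\otimes X$ whose larger index is $i$. Each is at least $x_i^2$, which is at least every $f_t$ in the $i$th shell. Thus $s\ge r'$.

For $i\ge2$, the value $x_i^2$ is at most every $f_t$ in shell $i-1$, and $i\le2(2i-3)$. Together with $\eta_1\le r'$, this gives $\sum_i i\eta_i\le3r'$.

Let $D=T^{1/4}$, and consider pairs $i\le j$.

- If $j\le Di$, then $\psi(x_ix_j/\lambda)\le\eta_i$. Each $i$ has at most $Di$ such partners.
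- If $j>Di$, then $\psi(x_ix_j/\lambda)\le D^2\eta_j$, because either $x_j=0$ or $x_i\le1\le D^2x_j$. Each $j$ has fewer than $j/D$ such partners.

Counting both orders of each pair gives $s\le4D\sum_i i\eta_i\le12Dr'$. So $1/2\le s/r\le36D$ throughout the range, and $X$ does not depend on $\lambda$. ∎

Part 2 uses the spectrum of $F$. It shows that the exponent in Part 1 is correct, and it is not meant as an algorithm.

## 7 Conclusion

The block-diagonal guarantee for the soft rank does not pass through the Kronecker factorization. What remains is a square-root law with optimal constant 2, and a worst-case underestimation factor of $(1+o(1))(4T)^{1/3}/9$ for trace-matched factors. A different formula in the same factors faces an ambiguity of order $T^{1/2}$, and a different Kronecker product faces distortion of order $T^{1/4}$.

These are worst-case statements, and they are consistent with the overestimation that Shoham et al. (2025) observed. When a certified upper bound is needed, the EKFAC eigenvalues provide one. If only the two trace-matched factors are available, $\Phi$ provides one that is optimal up to a factor 2.

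## References

- *Algebraic decomposition of the Fisher matrix: Where Kronecker approximations lose information.* arXiv:2612.20195, 2026.
- K.-X. Gao et al. A trace-restricted Kronecker-factored approximation to natural gradient. *AAAI*, 2021.
- T. George, C. Laurent, X. Bouthillier, N. Ballas and P. Vincent. Fast approximate natural gradient descent in a Kronecker-factored eigenbasis. *NeurIPS*, 2018.
- S. Hong, R. Eschenhagen, B. Mlodozeniec and R. Turner. Better Hessians matter: Studying the impact of curvature approximations in influence functions. arXiv:2509.23437, 2025.
- A. Immer, T. van der Ouderaa, M. van der Wilk, G. Rätsch and B. Schölkopf. Stochastic marginal likelihood gradients using neural tangent kernels. *ICML*, 2023.
- N. Linden, M. Mosonyi and A. Winter. The structure of Rényi entropic inequalities. *Proceedings of the Royal Society A*, 469, 2013.
- J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
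- M. A. Nielsen and J. Kempe. Separable states are more disordered globally than locally. *Physical Review Letters*, 86:5184, 2001.
- R. Renner and S. Wolf. Simple and tight bounds for information reconciliation and privacy amplification. *ASIACRYPT*, 2005.
- R. Shibata. Statistical aspects of model selection. In *From Data to Model*, pages 215–240. Springer, 1989.
- N. Shoham, L. Mor-Yosef and H. Avron. Flatness after all? arXiv:2506.17809, 2025.
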